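# A Sharp Threshold for Variational Inference in Stochastic Block Models under Double Standard Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Stochastic Block Model (SBM) when edges and non-edges are observed with two unknown probabilities. For this design, Tabouy, Barbillon and Chiquet proposed a variational criterion and left the consistency of its maximizer open. We consider a fixed, known number of blocks, a density $p\to0$, sampling rates away from $0$ and $1$, and a Chernoff–Hellinger divergence $D\to\infty$ between blocks. We prove that the global maximizer has a sharp threshold at $D=\log(1/p)$. Above it, the estimator is consistent. Below it, with probability tending to one, the estimator declares every missing dyad a non-edge, although it classifies almost all nodes correctly. This failure is avoidable. We derive the exact local minimax bound for the sampling rate of edges and attain it in polynomial time whenever $D\to\infty$. For a fixed connectivity pattern, this lowers the expected degree needed for consistency from order $\log n$ to any diverging sequence, and no estimator can go further.

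Stochastic Block Model · Variational inference · Not missing at random · Minimax lower bound

## 1 Introduction

In many surveys of a network, the chance that a dyad is recorded depends on whether it carries an edge. The recorded dyads then give a distorted picture of the density. The simplest model of this situation is the *double standard sampling* of Tabouy et al. (2020): an edge is observed with probability $\rho_1$, a non-edge with probability $\rho_0$, and both rates are unknown.

Tabouy et al. fit the SBM and the two rates jointly. Their variational approximation makes the block labels independent of each other, as usual, and also makes them independent of the missing dyads. The method does well in their simulations on dense networks. They leave for future work a theory comparable to that of Bickel et al. (2013) for complete networks. Mariadassou and Tabouy (2020, Remark 2.5) single out estimation under double standard sampling as an open problem.

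This paper locates the threshold at which the variational estimator becomes consistent, and measures how much another estimator can gain.

**Our contributions.** The setting is given in Section 2. The number of blocks is fixed and known, the density $p$ tends to zero at any speed, and the sampling rates stay away from $0$ and $1$. The difficulty of classifying a node is measured by a divergence $D$. We obtain three results.

i) *A threshold for the variational estimator* (Section 3). Let $D\to\infty$. The global maximizer of the criterion is consistent if $D\ge(1+\varepsilon)\log(1/p)$. If $D\le(1-\varepsilon)\log(1/p)$, it returns exactly $\hat\rho_1=1$ with probability tending to one, and underestimates all connection probabilities by the factor $\rho_1$. This can happen with degrees as large as $n/\log n$, and also when $\rho_0=\rho_1$.

ii) *A lower bound for all estimators* (Section 4.1). We give the local minimax bound for $\rho_1$, with its constant. For a fixed connectivity pattern, the error is at least of the order of the inverse expected degree, however large the network, even if the blocks are revealed.

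iii) *An estimator that attains the bound* (Section 4.2). It runs in polynomial time and is asymptotically normal and efficient as soon as $D\to\infty$.

**Related works.** For complete networks, the variational estimator of Daudin et al. (2008) was analyzed by Celisse et al. (2012) in the dense case, and by Bickel et al. (2013) for degrees much larger than $\log n$. Zhang and Zhou (2020) and Liu et al. (2026) show that variational iterations recover the labels with the optimal error exponent. The divergence $D$ comes from Abbe and Sandon (2015).

With missing dyads, Mariadassou and Tabouy (2020) prove asymptotic normality, and Gaucher and Klopp (2021) prove minimax optimality of a variational procedure. Both assume that the sampling is independent of the network. Bhattacharya and Chatterjee (2021) complete low-rank matrices whose entries govern their own missingness. We know of no earlier threshold or efficiency bound for double standard sampling.

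Turner and Sahani (2011) observed, in time series models, that variational EM is drawn towards parameters at which its bound is tight. Our first result quantifies an extreme case of this effect. Our estimator adapts nonresponse instruments (D'Haultfœuille, 2010; Wang et al., 2014) and cross-fitting (Chernozhukov et al., 2018). The network itself supplies the instrument.

## 2 Statistical framework

### 2.1 Stochastic Block Model

The nodes $1,\dots,n$ carry independent labels $z_i\in\{1,\dots,Q\}$ with distribution $\alpha$, and we put $Z_{iq}=\mathbf 1\{z_i=q\}$. Given the labels, the variables $Y_{ij}$, $i<j$, are independent Bernoulli variables with means $\pi_{z_iz_j}$, where $\pi$ is symmetric. Arrays indexed by dyads are extended symmetrically, with zero diagonal.

We write $\theta=(\alpha,\pi)$ and $\mathrm{Ber}(x;y)=y^x(1-y)^{1-x}$. The Kullback–Leibler divergence between two Bernoulli laws is $\mathrm{KL}(x\|y)$, and $H$ denotes entropy.

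### 2.2 Double standard sampling

**Definition 1.** Let $\psi=(\rho_0,\rho_1)\in[0,1]^2$. Given the network and the labels, the dyads are observed independently, dyad $ij$ with probability $\rho_{Y_{ij}}$. The datum $O_{ij}$ equals $Y_{ij}$ if the dyad is observed and $\mathtt{NA}$ otherwise.

Let $A_{ij}$, $W_{ij}$ and $M_{ij}$ be the indicators of $O_{ij}=1$, $O_{ij}=0$ and $O_{ij}=\mathtt{NA}$. Between blocks $q$ and $\ell$, these outcomes have probabilities
$$f_{q\ell}(1)=P_{q\ell}:=\rho_1\pi_{q\ell},\qquad f_{q\ell}(0)=\rho_0(1-\pi_{q\ell}),\qquad f_{q\ell}(\mathtt{NA})=1-f_{q\ell}(0)-f_{q\ell}(1).$$
With $\beta=\rho_0/\rho_1$, every dyad therefore satisfies
$$\mathbb E[W_{ij}+\beta A_{ij}\mid Z]=\rho_0.\tag{1}$$

**Identifiability.** Relation (1) determines the design once the network is heterogeneous.

**Proposition 1.** *Assume that $n\ge4$, that $\rho_0$, $\rho_1$ and all $\alpha_q$ are positive, and that $\pi$ is not constant. Then the law of $O$ determines $\psi$ and the law of $Y$.*

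*Proof.* Let $a_{ij}=A_{ij}-\mathbb EA_{12}$. The moment $\mathbb E[a_{12}a_{23}a_{34}a_{41}]$ is the trace of the fourth power of the nonzero symmetric matrix with entries $\sqrt{\alpha_q\alpha_\ell}\,(P_{q\ell}-\mathbb EA_{12})$. It is thus positive. By (1), replacing $a_{12}$ by $W_{12}-\mathbb EW_{12}$ multiplies it by $-\beta$. This identifies $\beta$, then $\rho_0$ by (1), then $\rho_1$. Finally, $\mathbb E\prod_{e\in S}Y_e=\rho_1^{-|S|}\,\mathbb E\prod_{e\in S}A_e$ for every set $S$ of dyads. ∎

### 2.3 Asymptotic setting

True values carry a star.

**Assumption (H).** The number $Q\ge2$ is fixed and known, and $\alpha^*$ is fixed with positive entries. The connection probabilities are
$$\pi^*_{q\ell}=p\,(1+\eta B_{q\ell}),\qquad p=p_n\to0,\qquad \eta=\eta_n\in(0,1].$$
Here $B$ is a fixed symmetric matrix with pairwise distinct rows, entries larger than $-1$, and $\sum_{q,\ell}\alpha_q^*\alpha_\ell^*B_{q\ell}=0$. The design $\psi^*$ is a fixed point of $(0,1)^2$, or converges to such a point.

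Thus $p$ is the density and $\eta$ is the contrast between blocks. The case $\eta=1$ is the usual sparse scaling of a fixed positive matrix, which we call a *fixed pattern*. Put
$$s=np\eta^2,\qquad I=(np\eta)^2=nps,\qquad v=\sum_{q,\ell}\alpha^*_q\alpha^*_\ell B_{q\ell}^2,\qquad \sigma^2=\lim\frac{2(1-\rho_0^*)}{\rho_0^*\,v}.$$
The Chernoff–Hellinger divergence of the graph $A$ of observed edges is
$$D=n\min_{a\ne q}\ \max_{0\le t\le1}\ \sum_b\alpha_b^*\Big[(1-t)P^*_{ab}+tP^*_{qb}-(P^*_{ab})^{1-t}(P^*_{qb})^{t}\Big].\tag{2}$$
The bracket is of order $t(1-t)(P^*_{ab}-P^*_{qb})^2/p$, so $D$ is of the same order as $s$. The quantity $I$ will measure the information on $\rho_1$. Note that $I\ge s^2$.

## 3 Variational inference

### 3.1 The double mean-field criterion

Each node receives a probability vector $\tau_i$, and each missing dyad an imputed value $\nu_{ij}\in[0,1]$. Write $\langle x\rangle_{ij}=\sum_{q,\ell}\tau_{iq}\tau_{j\ell}x_{q\ell}$. The criterion of Tabouy et al. (2020, Sections 3.2 and 3.3) is
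$$\begin{aligned}J={}&\sum_{i<j}\Big\{A_{ij}\langle\log(\rho_1\pi)\rangle_{ij}+W_{ij}\langle\log(\rho_0(1-\pi))\rangle_{ij}\Big\}+\sum_{i,q}\tau_{iq}\log\frac{\alpha_q}{\tau_{iq}}\\&+\sum_{i<j}M_{ij}\Big\langle\nu_{ij}\log\frac{(1-\rho_1)\pi}{\nu_{ij}}+(1-\nu_{ij})\log\frac{(1-\rho_0)(1-\pi)}{1-\nu_{ij}}\Big\rangle_{ij}.\end{aligned}$$
With $0\log0=0$, it is upper semicontinuous on a compact set. A *variational estimator* is any global maximizer $(\hat\tau,\hat\nu,\hat\theta,\hat\psi)$. We place no further constraint on the parameters.

Define, with $0/0=0$,
$$r_{q\ell}=\frac{f_{q\ell}(0)}{1-P_{q\ell}},\qquad w_{q\ell}=\frac{(1-\rho_1)\pi_{q\ell}}{f_{q\ell}(\mathtt{NA})}.$$
The second quantity is the probability that a missing dyad between $q$ and $\ell$ is an edge.

**Proposition 2.** *One has $J=F(\tau,\alpha,P)+G(\tau,r)-\Gamma$, where*
$$F=\sum_{i<j}\langle\log\mathrm{Ber}(A_{ij};P)\rangle_{ij}+\sum_{i,q}\tau_{iq}\log\frac{\alpha_q}{\tau_{iq}},$$
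$$G=\sum_{i<j}(1-A_{ij})\langle\log\mathrm{Ber}(W_{ij};r)\rangle_{ij},\qquad \Gamma=\sum_{i<j}M_{ij}\langle\mathrm{KL}(\nu_{ij}\|w)\rangle_{ij}\ge0.$$
*If $\rho_1>0$ and $P_{q\ell}<1$, then with $\kappa=(1-\rho_1)/\rho_1$ and $u_{q\ell}=P_{q\ell}/(1-P_{q\ell})$,*
$$r_{q\ell}=\rho_0(1-\kappa u_{q\ell}),\qquad w_{q\ell}=\frac{\kappa u_{q\ell}}{1-\rho_0+\rho_0\kappa u_{q\ell}}.\tag{3}$$

*Proof.* The last bracket in $J$ equals $\langle\log f(\mathtt{NA})-\mathrm{KL}(\nu_{ij}\|w)\rangle_{ij}$. Substitute $f(1)=P$, $f(0)=(1-P)r$ and $f(\mathtt{NA})=(1-P)(1-r)$. Formula (3) follows from $\pi=(1+\kappa)P$. ∎

Here $F$ is the ordinary variational criterion for the graph $A$, and $G$ carries the information on the design. The term $\Gamma$ is the price of separating the missing dyads from the labels. It can be made zero in two ways: by taking every $\tau_i$ to be a point mass, or by taking $\rho_1=1$ and $\nu=0$.

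### 3.2 The consistency threshold

**Theorem 1.** *Assume (H) and $s\to\infty$. The following holds for any variational estimator, up to label switching.*

*In probability, $\hat\alpha\to\alpha^*$, $\hat\rho_0-\rho_0^*\to0$ and $\hat\rho_1\hat\pi_{q\ell}/P^*_{q\ell}\to1$. For each $\varepsilon>0$, with probability tending to one,*
$$\frac1n\sum_i(1-\hat\tau_{iz_i})\le e^{-(1-\varepsilon)D}.$$
*Moreover:*

*i) If $\limsup D/\log(1/p)<1$, then*
$$\mathbb P\big(\hat\rho_1=1\text{ and }\hat\nu_{ij}=0\text{ for every missing dyad}\big)\to1,$$
*and $\hat\pi_{q\ell}/\pi^*_{q\ell}-\rho_1^*\to0$ in probability.*

*ii) If $\liminf D/\log(1/p)>1$, then $\hat\rho_1-\rho_1^*\to0$ and $\hat\pi_{q\ell}/\pi^*_{q\ell}\to1$ in probability.*

*iii) If $\liminf D/\log n>1$, then $\sqrt I\,(\hat\rho_1/\rho_1^*-1)\to\mathcal N(0,\sigma^2)$ in distribution.*

The proofs of all theorems are in the supplementary materials below. The location of the threshold has a simple explanation. About $ne^{-D}$ nodes have an ambiguous label, and each can raise $F$ by a constant if its $\tau_i$ is spread over two blocks. The term $\Gamma$ penalizes this spreading unless $\rho_1=1$. On the other hand, setting $\rho_1=1$ lowers $G$ by an amount of order $I=nps$. The outcome depends on which of $e^{-D}$ and $p$ is larger.

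### 3.3 Examples

**Fixed pattern.** Let $\eta=1$ and $np\to\infty$. When $np\le\log^2n$ we have $\log(1/p)\sim\log n$, and otherwise $D/\log n\to\infty$. Conditions ii) and iii) therefore coincide. The estimator passes directly from inconsistency to efficiency at $D=\log n$, the exact recovery threshold of the graph $A$ (Abbe and Sandon, 2015). For two equal blocks with probabilities $c_{\rm in}\log n/n$ and $c_{\rm out}\log n/n$, the threshold is
$$\rho_1^*\big(\sqrt{c_{\rm in}}-\sqrt{c_{\rm out}}\big)^2=2.$$

**Large degrees.** Take $p=n^{-1/2}$ and choose $\eta$ so that $D\sim0.4\log n$. The degrees are of order $\sqrt n$, and the proportion of misclassified nodes is at most $n^{-0.4+o(1)}$. Nevertheless $\hat\rho_1=1$ with probability tending to one. Part i) also applies to $p=1/\log n$ and $s=\sqrt{\log\log n}$, where the degrees are of order $n/\log n$.

## 4 Optimal inference of the design

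### 4.1 Lower bounds

The hardest alternatives add edges while hiding more of them. Let $\mathbb P_h$ be the law of the data under $\alpha^*$ and
$$\pi^{(h)}=(1+h)\pi^*,\qquad\rho_1^{(h)}=\frac{\rho_1^*}{1+h},\qquad\rho_0^{(h)}=\frac{\rho_0^*(1-p)}{1-(1+h)p}.$$
Neither the law of $A$ nor the marginal law of a single $O_{ij}$ depends on $h$.

**Theorem 2.** *Assume (H).*

*i) If $I\to\infty$, then for every $K>0$ and every estimator $T_n$, even one that knows $Z$,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|h|\le R/\sqrt I}\mathbb E_h\min\Big\{I\big(T_n/\rho_1^{(h)}-1\big)^2,K\Big\}\ \ge\ \mathbb E\min\{\sigma^2\mathcal N(0,1)^2,K\}.$$

*ii) If $I$ is bounded, then $\mathbb P_1$ is contiguous to $\mathbb P_0$, even when $Z$ is observed.*

*iii) Suppose that $B\alpha^*=0$, so that all blocks have the same expected degree. There is $s_0>0$ such that, if $s\le s_0$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$ for large $n$.*

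*In cases ii) and iii), no estimator of $\rho_1$, or of the density in relative error, is consistent under both $\mathbb P_0$ and $\mathbb P_1$.*

### 4.2 An efficient estimator

Relation (1) holds for each dyad. Any prediction of $A_{ij}$ computed from other dyads is thus a valid instrument for $\beta$. We use a spectral prediction.

**Algorithm 1: cross-fitted estimation of the design.**

1. Split the dyads into two folds by independent fair coins.
2. For each fold, form the graph of its observed edges, with average degree $\bar d$. Delete the edges at its $\lfloor n/\bar d^{\,2}\rfloor$ nodes of highest degree. Compute a best symmetric approximation of rank at most $Q$ to the resulting adjacency matrix.
3. Read this approximation on the dyads of the *other* fold, and subtract its average over those dyads. This defines a weight $K_{ij}$ for every dyad.
4. With $\bar A$ and $\bar W$ the averages over all dyads, return
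$$\check\beta=-\frac{\sum_{i<j}K_{ij}W_{ij}}{\sum_{i<j}K_{ij}A_{ij}},\qquad\check\rho_0=\bar W+\check\beta\bar A,\qquad\check\rho_1=\frac{\check\rho_0}{\check\beta},\qquad\check p=\frac{\bar A}{\check\rho_1}.$$

The output is arbitrary if a step is undefined.

**Theorem 3.** *Assume (H) and $s\to\infty$. Then $\sqrt I\,(\check\rho_1/\rho_1^*-1)\to\mathcal N(0,\sigma^2)$ in distribution, $\check\rho_0-\rho_0^*=o_P(I^{-1/2})$, and $\check p/p\to1$ in probability.*

Assumption (H) covers every sequence $\mathbb P_h$ with $h=O(I^{-1/2})$, so Algorithm 1 attains the bound of Theorem 2 i). It also repairs the variational fit: $\hat\rho_1\hat\pi/\check\rho_1$ estimates $\pi^*$ with vanishing relative error on both sides of the threshold.

In the example $p=n^{-1/2}$ of Section 3.3, the error of $\check\rho_1$ is $o_P(n^{-1/4})$, while that of $\hat\rho_1$ is $1-\rho_1^*$. For a fixed pattern, $I=(np)^2$. Theorems 2 and 3 then show that the design can be estimated consistently if and only if $np\to\infty$.

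## 5 Conclusion

In the setting (H) with $D\to\infty$, the double mean-field estimator needs a misclassification rate smaller than the density, on the exponential scale. Efficient estimation of the design only needs this rate to vanish. Between the two conditions, the best value of the criterion is obtained by filling all missing dyads with zeros.

Theorem 1 concerns global maximizers and does not describe a variational EM run that stops elsewhere. We have not treated the critical case $D\sim\log(1/p)$. When the contrast vanishes, two further questions remain: the limit law of $\hat\rho_1$ for $D$ between $\log(1/p)$ and $\log n$, and the exact limit of estimation for bounded $s$.

## Supplementary materials

### A Proof of Theorem 1

We condition on the labels and assume that the block proportions converge to $\alpha^*$, which holds almost surely. By passing to subsequences, we may assume that $\eta$ converges.

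The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. All bounds hold simultaneously for all maximizers. We set
$$\delta_i=1-\hat\tau_{iz_i},\qquad k=\sum_i\delta_i,\qquad g=ne^{-D},$$
and let $\mathcal L(\theta,\psi)=F(Z,\alpha,P)+G(Z,r)$ be the log-likelihood with known labels. Choosing $\tau=Z$ and $\nu_{ij}=w_{z_iz_j}$ gives $\Gamma=0$. Hence the maximum $\hat J$ of $J$ satisfies
$$\hat J\ge\max\mathcal L.\tag{4}$$

#### A.1 A first localization

**Lemma 1.** *W.h.p., after relabeling, $k\le Cn/s$, $\hat\alpha=\alpha^*+o(1)$, and*
$$|\hat P_{q\ell}-P^*_{q\ell}|\le\frac{Cp\eta}{\sqrt s},\qquad|\hat r_{q\ell}-r^*_{q\ell}|\le\frac C{\sqrt n},\qquad\hat\rho_0=\rho_0^*+o(1),\qquad\hat\kappa p=o(1).$$

*Proof.* We use a bracketing argument in the manner of Wong and Shen (1995). Round the entries of an array $f$ upward to multiples of $n^{-2}$. This yields polynomially many arrays $f^+$, each with $\sum_xf^+_{q\ell}(x)\le1+3n^{-2}$. For a labeling $y$, put
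$$R(y,f^+)=\sum_{i<j}\log\frac{f^+_{y_iy_j}(O_{ij})}{f^*_{z_iz_j}(O_{ij})},\qquad\mathcal H(y,f^+)=\sum_{i<j}\Big\|\sqrt{f^+_{y_iy_j}}-\sqrt{f^*_{z_iz_j}}\Big\|_2^2.$$
For one dyad, $\sum_x\sqrt{f^+f^*}\le1+\frac32n^{-2}-\frac12\|\sqrt{f^+}-\sqrt{f^*}\|_2^2$. Thus $\mathbb E\,e^{(R+\mathcal H)/2}\le e$. By a union bound, w.h.p. $R+\mathcal H\le Cn$ for all $y$ and $f^+$.

Apply this to the rounding of $\hat f$, and average over independent $y_i\sim\hat\tau_i$. We have $\Gamma\ge0$ and $\sum\tau_{iq}\log(\alpha_q/\tau_{iq})\le0$, so (4) shows that the average of $R$ is at least $\sum_i\log\alpha^*_{z_i}\ge-Cn$. The average of $\mathcal H$ is therefore at most $Cn$.

Undoing the rounding and adding the terms $i=j$ only changes the constant. With $m_{qa}=n^{-1}\sum_{i:z_i=a}\hat\tau_{iq}$, we get
$$\sum_{q,\ell,a,b}m_{qa}m_{\ell b}\Big\|\sqrt{\hat f_{q\ell}}-\sqrt{f^*_{ab}}\Big\|_2^2\le\frac Cn.\tag{5}$$
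For each $a$, choose $q(a)$ with $m_{q(a)a}\ge c$. Then $\|\hat f_{q(a)q(b)}^{1/2}-(f^*_{ab})^{1/2}\|_2^2\le C/n$ for all $a,b$. If $a\ne a'$, some $b$ satisfies
$$\big(\sqrt{P^*_{ab}}-\sqrt{P^*_{a'b}}\big)^2\ge cp\eta^2=cs/n.$$
As $s\to\infty$, the map $a\mapsto q(a)$ is injective, and we relabel it to be the identity. The term $m_{a'a}m_{bb}$ of (5) now gives $m_{a'a}\le C/s$, whence $k\le Cn/s$.

Optimality gives $\hat\alpha=n^{-1}\sum_i\hat\tau_i\to\alpha^*$. The bounds on $\hat P$ and $\hat r$ follow from the bound on the square roots, since $\sqrt{p/n}=p\eta/\sqrt s$. In particular $\hat\rho_1>0$.

Finally, take two cells on which $B$ differs. Their values of $\hat u$ differ by at least $cp\eta$, and their values of $\hat r$ by at most $C(p\eta+n^{-1/2})$. By (3), $\hat\rho_0\hat\kappa p\le C(p+\sqrt{p/s})\to0$. Hence $\hat\rho_0=\hat r_{11}+\hat\rho_0\hat\kappa\hat u_{11}=\rho_0^*+o(1)$, and $\hat\kappa p\to0$. ∎

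#### A.2 Concentration

Introduce the centered arrays
$$E_{ij}=A_{ij}-P^*_{z_iz_j},\qquad\xi_{ij}=(1-A_{ij})(W_{ij}-r^*_{z_iz_j}).$$
The entries of $\xi$ above the diagonal are independent and bounded, so $\|\xi\|_{\rm op}\le C\sqrt n$ w.h.p. (Vershynin, 2018, Section 4.4). For $E$ we need a bound that remains valid when the degrees diverge slowly.

**Lemma 2.** *For every $\varepsilon>0$, w.h.p. $\eta|x^\top Ey|\le\varepsilon s(\|x\|_1+\|y\|_1)$ for all $x,y\in[-1,1]^n$.*

*Proof.* First let $x,y$ be indicator vectors with $\|x\|_1+\|y\|_1=m\ge1$. Then $x^\top Ey$ is a sum of independent centered variables bounded by $2$, with total variance at most $Cpm^2$. By Bennett's inequality,
$$\mathbb P(|x^\top Ey|>\varepsilon mnp\eta)\le2e^{-c\varepsilon mnp\eta\log(1+c\varepsilon\eta n/m)}\le2e^{-c\varepsilon ms\log(1+c\varepsilon n/m)}.$$
The second step uses $\log(1+\eta t)\ge\eta\log(1+t)$.

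There are at most $e^{m\log(2en/m)}$ such pairs. The ratio $\log(1+c\varepsilon t)/\log(2et)$ is bounded away from zero for $t\ge1/2$. Since $s\to\infty$, the union bound over all pairs and all $m\le2n$ tends to zero.

Integrating over level sets extends the inequality to $[0,1]^n$. Splitting into positive and negative parts extends it to $[-1,1]^n$, with $2\varepsilon$ in place of $\varepsilon$. ∎

For each node, define
$$X_{iq}=\sum_{j\ne i}\log\frac{\mathrm{Ber}(A_{ij};P^*_{qz_j})}{\mathrm{Ber}(A_{ij};P^*_{z_iz_j})},\qquad V_i=\sum_b\Big(\eta\,|(EZ)_{ib}|+\sqrt{s/n}\,|(\xi Z)_{ib}|\Big).$$

**Lemma 3.** *There is a constant $L$ such that, with $\Lambda=\sum_iV_i\mathbf 1\{V_i>Ls\}$, the following holds for every $\varepsilon>0$.*

*a) W.h.p., $\Lambda+\sum_i\log\big(1+\sum_{q\ne z_i}e^{X_{iq}+\varepsilon s}\big)\le ge^{2\varepsilon s}$.*

*b) If $g\ge1$, there are blocks $a\ne q$ and $\zeta>0$ such that, w.h.p., at least $ge^{\zeta s}$ nodes of block $a$ satisfy $X_{iq}\ge-\varepsilon s$ and $V_i\le Ls$.*

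*Proof.* The variable $V_i$ is a maximum, over $4^Q$ choices of signs, of sums over $j$ of independent centered terms. Each term is bounded by $2$ and has variance $O(p\eta^2)$. Hence $\mathbb Ee^{V_i}\le4^Qe^{Cs}$. Since $V\mathbf 1\{V>Ls\}\le2e^{V-Ls/2}$, a large $L$ gives $\mathbb E\Lambda=o(g)$. Thus $\Lambda\le g$ w.h.p.

If $x,y$ are entries of $P^*$ and $t\in\mathbb R$ is fixed, then
$$x^{1-t}y^t+(1-x)^{1-t}(1-y)^t=1-\big[(1-t)x+ty-x^{1-t}y^t\big]+O(p^2\eta^2).$$
For $z_i=a\ne q$, it follows that
$$s^{-1}\log\mathbb Ee^{tX_{iq}}\to-\varphi_{aq}(t),\tag{6}$$
where $\varphi_{aq}(t)$ is the limit of $n/s$ times the sum in (2). If $\lim\eta>0$, this limit is obtained by substitution. If $\eta\to0$, it is a positive multiple of $t(1-t)$.

In both cases $\varphi_{aq}$ is smooth and strictly concave on $\mathbb R$, and vanishes at $0$ and $1$. Let $t_{aq}\in(0,1)$ be its maximizer. Then $D/s\to\varphi_*:=\min_{a\neq q}\varphi_{aq}(t_{aq})$.

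a) Use $\log(1+\sum_qx_q)\le\sum_qx_q^{t_{aq}}/t_{aq}$. By (6), the sum over $i$ has expectation at most $ge^{\varepsilon s+o(s)}$. Markov's inequality concludes.

b) Let $(a,q)$ attain $\varphi_*$. Since $g\ge1$, we have $s=O(\log n)$. Fix a set $S_0$ of $\lfloor n/s^2\rfloor$ nodes in block $a$. For $i\in S_0$, write $X_{iq}=X_i'+X_i''$, where $X_i'$ collects the terms with $j\notin S_0$. The $X_i'$ are i.i.d., satisfy (6), and are independent of the family $(X_i'')$.

Choose $t\in(0,t_{aq})$ so close to $t_{aq}$ that $x_t=-\varphi_{aq}'(t)$ lies in $(-\varepsilon/2,0)$. The limit in (6) is finite and differentiable on $\mathbb R$. The Gärtner–Ellis lower bound (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives
$$\liminf s^{-1}\log\mathbb P(X_i'>-\varepsilon s/2)\ge-\big(tx_t+\varphi_{aq}(t)\big)>-\varphi_*.$$
For some $\zeta>0$, the number of $i\in S_0$ with $X_i'>-\varepsilon s/2$ is thus binomial with mean at least $ge^{2\zeta s}\to\infty$. W.h.p. it exceeds half of its mean.

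Each $X_i''$ has mean and variance $O(|S_0|p\eta^2)=O(1/s)$. By Markov's inequality given $(X_i')$, w.h.p. at least half of the selected nodes have $|X_i''|\le\varepsilon s/2$. At most $\Lambda\le g$ nodes have $V_i>Ls$. More than $ge^{\zeta s}$ nodes remain. ∎

#### A.3 A sharp localization

We split the criterion into a term linear in the label errors and a quadratic remainder, as Fei and Chen (2020) do for semidefinite relaxations.

Write $F(\tau)=F(\tau,\hat\alpha,\hat P)$ and $\bar P=\rho_1^*p$. We have
$$\log\frac{\mathrm{Ber}(A_{ij};\hat P_{q\ell})}{\mathrm{Ber}(A_{ij};\bar P)}=E_{ij}\gamma_{q\ell}+\mu_{ijq\ell},$$
where, by Lemma 1,
$$\gamma_{q\ell}=\operatorname{logit}\hat P_{q\ell}-\operatorname{logit}\bar P=O(\eta),\qquad\mu_{ijq\ell}=\mathrm{KL}(P^*_{z_iz_j}\|\bar P)-\mathrm{KL}(P^*_{z_iz_j}\|\hat P_{q\ell})=O(p\eta^2).$$
Replacing $\hat P$ by $P^*$ changes $\gamma$ by $o(\eta)$ and $\mu$ by $o(p\eta^2)$. The rows of $\tau-Z$ sum to zero, so we have the exact expansion
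$$F(\tau)-F(Z)=\sum_i\Big[\sum_{q\ne z_i}\tau_{iq}\hat X_{iq}+H(\tau_i)\Big]+\tfrac12\mathcal B(\tau-Z,\tau-Z).\tag{7}$$
Here $\hat X_{iq}$ is $X_{iq}$ computed with $\hat P$, plus $\log(\hat\alpha_q/\hat\alpha_{z_i})$, and
$$\mathcal B(\Delta,\Delta')=\sum_{i\ne j}\sum_{q,\ell}\Delta_{iq}\Delta'_{j\ell}(E_{ij}\gamma_{q\ell}+\mu_{ijq\ell}).$$
Apply Lemma 2 with $\varepsilon\to0$ slowly. W.h.p., for all $i,q$ and all $\Delta,\Delta'$ with entries in $[-1,1]$,
$$|\hat X_{iq}-X_{iq}|\le o(1)(s+V_i),\qquad|\mathcal B(\Delta,\Delta')|\le o(s)\big(\|\Delta\|_1+\|\Delta'\|_1\big)+\frac{Cs}n\|\Delta\|_1\|\Delta'\|_1,\tag{8}$$
where $\|\cdot\|_1$ is the entrywise norm.

**Lemma 4.** *For every $\varepsilon>0$, w.h.p.*
$$sk+\Lambda\le ge^{\varepsilon s},\qquad\mathcal L(\hat\theta,\hat\psi)\ge\max\mathcal L-ge^{\varepsilon s},$$
*and*
$$\max_{q,\ell}\big|(\hat\tau^\top\xi\hat\tau-Z^\top\xi Z)_{q\ell}\big|\le C\sqrt{n/s}\,(sk+\Lambda).\tag{9}$$

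*Proof.* Let $\Delta=\hat\tau-Z$. Then $|\Delta_{iq}|\le\delta_i$ and $\sum_i\delta_iV_i\le Lsk+\Lambda$. The entries of $\Delta^\top\xi Z$ are at most $\sqrt{n/s}\sum_i\delta_iV_i$ in absolute value. Those of $\Delta^\top\xi\Delta$ are at most $\|\xi\|_{\rm op}k\le C\sqrt n\,k$. This proves (9).

All entries of $\hat r$ and $r^*$ lie within $O(\omega)$ of each other, where $\omega=p\eta+n^{-1/2}$. Note that $n\omega^2/s\le2(p+1/s)\to0$. As above,
$$(1-A_{ij})\log\frac{\mathrm{Ber}(W_{ij};\hat r_{q\ell})}{\mathrm{Ber}(W_{ij};\hat r_{11})}=\xi_{ij}\,(\operatorname{logit}\hat r_{q\ell}-\operatorname{logit}\hat r_{11})+O(\omega^2).$$
Together with (9), this yields
$$|G(\hat\tau,\hat r)-G(Z,\hat r)|\le C\omega\sqrt{n/s}\,(sk+\Lambda)+C\omega^2nk=o(sk+\Lambda).$$
Now use (4), (7), (8), $k=o(n)$ and $\Gamma\ge0$:
$$0\le\hat J-\mathcal L(\hat\theta,\hat\psi)\le\sum_i\Big[\sum_{q\ne z_i}\hat\tau_{iq}X_{iq}+H(\hat\tau_i)\Big]+o(sk+\Lambda).$$
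By the Gibbs variational inequality, the $i$th bracket is at most $\log(1+\sum_{q\ne z_i}e^{X_{iq}+\varepsilon s})-\varepsilon s\delta_i$. Lemma 3 a) then gives
$$0\le\hat J-\mathcal L(\hat\theta,\hat\psi)\le ge^{2\varepsilon s}-\varepsilon sk/2.$$
Since $\varepsilon$ is arbitrary, the remaining claims follow from this inequality and (4). ∎

Lemmas 1 and 4 prove the assertions that precede part i) of Theorem 1.

#### A.4 Proof of part i)

The hypothesis gives $p\le e^{-(1+c)D}$. Hence $I=nps\le ge^{-c's}$ for some $c'>0$. In particular $g\to\infty$.

**Step 1: the gain in $G$ is small.** Let $\bar r$ be the mean of $W_{ij}$ over the dyads with $A_{ij}=0$. Let $G_0$ be the value of $G$ at the constant array $\bar r$, which does not depend on $\tau$. Put
$$T_{q\ell}=\frac1n\sum_{i\ne j}(1-A_{ij})\hat\tau_{iq}\hat\tau_{j\ell}(W_{ij}-\bar r),\qquad T=\max_{q,\ell}|T_{q\ell}|.$$
We have $r^*_{ab}-\bar r=O(p\eta)+O_P(1/n)$ and $Z^\top\xi Z=O_P(n)$. Since $I\to\infty$, Lemma 4 gives w.h.p.
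$$T^2\le CI+g^2e^{2\varepsilon s}/n=CI+ge^{-D+2\varepsilon s}.$$
Taking $\varepsilon$ small, we find $c_0>0$ such that $I+T^2\le ge^{-c_0s}$ w.h.p.

The second derivative of $r\mapsto\log\mathrm{Ber}(W_{ij};r)$ is at most $-1$. Also, $\sum_{i\ne j}(1-A_{ij})\hat\tau_{iq}\hat\tau_{j\ell}\ge cn^2$ by Lemma 1 and $p\to0$. Therefore
$$G(\hat\tau,\hat r)-G_0\le\sum_{q,\ell}\Big[\frac{nT_{q\ell}(\hat r_{q\ell}-\bar r)}{2\bar r(1-\bar r)}-cn^2(\hat r_{q\ell}-\bar r)^2\Big].$$
Maximizing each term bounds the right side by $CT^2$.

There is a second bound. Since $\sum_{q,\ell}T_{q\ell}=0$, we may replace $\hat r_{q\ell}-\bar r$ by $\hat r_{q\ell}-\hat r_{11}$ in the linear part. This difference is $O(\hat\kappa p\eta)$ by (3), so the right side is also at most $C\hat\kappa\sqrt I\,T$.

For any $\tau'$, the point $(\tau',\ \nu=0,\ \hat\alpha,\ \pi=\hat P,\ \rho_0=\bar r,\ \rho_1=1)$ has criterion $F(\tau')+G_0\le\hat J$. Writing $\hat\Gamma$ for the value of $\Gamma$ at the maximizer, we obtain
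$$F(\tau')-F(\hat\tau)+\hat\Gamma\le C\min(1,\hat\kappa)\,ge^{-c_0s}\qquad\text{for all }\tau'.\tag{10}$$

**Step 2: if $\hat\kappa>0$, then $\hat\tau$ is almost a hard assignment.** Suppose that $\hat\kappa>0$. By (3) and Lemma 1, the derivative of $\sqrt w$ with respect to $u$ is of order $\sqrt{\hat\kappa/p}$ on the range of $\hat u$. The rows of $B$ are distinct, so for $q\ne q'$,
$$\sum_\ell\big(\sqrt{\hat w_{q\ell}}-\sqrt{\hat w_{q'\ell}}\big)^2\ge c\hat\kappa p\eta^2.$$
We have $\mathrm{KL}(\nu\|w)\ge(\sqrt\nu-\sqrt w)^2$, and a mean square about any point is at least the variance. For every $\nu$ and $\ell$, it follows that
$$\sum_q\hat\tau_{iq}\mathrm{KL}(\nu\|\hat w_{q\ell})\ge\sum_{q<q'}\hat\tau_{iq}\hat\tau_{iq'}\big(\sqrt{\hat w_{q\ell}}-\sqrt{\hat w_{q'\ell}}\big)^2.$$
By Hoeffding's inequality and $k=o(n)$, w.h.p. $\sum_jM_{ij}\hat\tau_{j\ell}\ge cn$ for all $i$ and $\ell$. Summing over $j$, $\ell$ and $i$ gives
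$$\hat\Gamma\ge c\hat\kappa s\sum_i\sum_{q<q'}\hat\tau_{iq}\hat\tau_{iq'}\ge\tfrac c2\,\hat\kappa s\sum_i\big(1-\max_q\hat\tau_{iq}\big).$$
Take $\tau'=\hat\tau$ in (10) and divide by $\hat\kappa$. For large $n$,
$$\sum_i\big(1-\max_q\hat\tau_{iq}\big)\le ge^{-c_0s}.\tag{11}$$

**Step 3: such an assignment can be improved.** Put $x=e^{-c_0s/2}$. Lemma 3 b), with $\varepsilon=c_0/8$, supplies at least $ge^{\zeta s}$ nodes of a block $a$ with $X_{iq}\ge-c_0s/8$ and $V_i\le Ls$.

By (11), at most $g$ nodes have $1-\max_\ell\hat\tau_{i\ell}>x^2$. By Lemma 4, at most $2k\le2ge^{\zeta s/2}$ nodes have $\delta_i\ge1/2$. Discarding both kinds leaves a set $S$ with $|S|\ge\max(g,k)$, on which $\delta_i\le x^2$.

For each $i\in S$, move a mass $x$ of $\hat\tau_i$ from $a$ to $q$. The result is $\tau'=\hat\tau+x\Delta'$, where $\Delta'$ has entries in $\{-1,0,1\}$ and $\|\Delta'\|_1=2|S|$. By (8), the terms of (7) other than the entropy change by
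$$x\sum_{i\in S}\hat X_{iq}+x\,\mathcal B(\hat\tau-Z,\Delta')+\frac{x^2}2\mathcal B(\Delta',\Delta')\ge-x|S|s\Big(\frac{c_0}8+o(1)\Big).$$
For $i\in S$ we have $\tau'_{iq}\in[x,x+x^2]$, so $H(\tau'_i)\ge x\log(1/x)=c_0xs/2$. On the other hand, $H(\hat\tau_i)\le Cx^2\log(1/x)=o(xs)$. For large $n$, therefore,
$$F(\tau')-F(\hat\tau)\ge c_0x|S|s/4\ge ge^{-c_0s/2}.$$
This contradicts (10).

Hence $\hat\kappa=0$ w.h.p., that is, $\hat\rho_1=1$. Then $\hat w=0$, and finiteness of $\hat\Gamma$ forces $\hat\nu=0$. Finally, $\hat\pi=\hat P=(1+o(1))\rho_1^*\pi^*$ by Lemma 1. ∎

#### A.5 Proof of parts ii) and iii)

For $q\le\ell$, let $n_{q\ell}$ count the dyads between blocks $q$ and $\ell$ with $A_{ij}=0$, and let $\tilde r_{q\ell}$ be the mean of $W$ over them. Given $A$, the $\tilde r_{q\ell}$ are independent binomial proportions with means $r^*_{q\ell}$.

We use the inner product $(x,y)=\sum_{q\le\ell}n_{q\ell}x_{q\ell}y_{q\ell}$ and its norm. For arrays $r=\rho_0^*+o(1)$,
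$$G(Z,\tilde r)-G(Z,r)=\sum_{q\le\ell}n_{q\ell}\mathrm{KL}(\tilde r_{q\ell}\|r_{q\ell})=\frac{(1+o_P(1))\,\|\tilde r-r\|^2}{2\rho_0^*(1-\rho_0^*)}.\tag{12}$$

Put $\lambda=\rho_0\kappa$, so that $r=\rho_0-\lambda u$. Let $r^\circ=\rho_0^\circ-\lambda^\circ\hat u$ be the orthogonal projection of $\tilde r$ on the span of $1$ and $\hat u$. By Lemma 1, the component of $\hat u$ orthogonal to $1$ is $u^\perp=\rho_1^*p\eta(B+o_P(1))$. Thus $\|u^\perp\|^2\sim(\rho_1^*)^2Iv/2$.

With $\epsilon=\tilde r-r^*+\lambda^*(\hat u-u^*)$, we have $\tilde r=\rho_0^*-\lambda^*\hat u+\epsilon$. Hence
$$\lambda^\circ-\lambda^*=-\frac{(u^\perp,\epsilon)}{\|u^\perp\|^2},\qquad\|\tilde r-r^\circ\|\le\|\epsilon\|=o_P(\sqrt I).\tag{13}$$
It follows that $\lambda^\circ-\lambda^*\to0$ and $\rho_0^\circ-\rho_0^*\to0$. W.h.p., $(\hat\alpha,\hat P,\rho_0^\circ,\lambda^\circ)$ therefore corresponds to an admissible $(\theta,\psi)$. Compare it with $(\hat\theta,\hat\psi)$ by Lemma 4. Formula (12) and Pythagoras' theorem give
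$$cI(\hat\lambda-\lambda^\circ)^2\le\|\hat r-r^\circ\|^2\le o_P(1)\|\epsilon\|^2+Cge^{\varepsilon s}.\tag{14}$$

In case ii), $ge^{\varepsilon s}/I=e^{-D+\varepsilon s}/(ps)\to0$ for small $\varepsilon$. Hence $\hat\lambda-\lambda^*\to0$. Since $1/\hat\rho_1=1+\hat\lambda/\hat\rho_0$ and $\hat\pi=\hat P/\hat\rho_1$, part ii) follows.

In case iii), $ge^{\varepsilon s}\to0$ for small $\varepsilon$. Let $\tilde P$ be the array of block means of $A$. The value $\mathcal L((\hat\alpha,\pi^*),\psi^*)$ is within $O_P(1)$ of the saturated value $F(Z,\hat\alpha,\tilde P)+G(Z,\tilde r)$. By Lemma 4, so is $\mathcal L(\hat\theta,\hat\psi)$. Thus $n^2\mathrm{KL}(\tilde P_{q\ell}\|\hat P_{q\ell})$ and $n^2\mathrm{KL}(\tilde r_{q\ell}\|\hat r_{q\ell})$ are $O_P(1)$, and
$$\hat P-P^*=O_P(\sqrt p/n)=o_P(1/n),\qquad\hat r-r^*=O_P(1/n).$$
Consequently $\|\epsilon-(\tilde r-r^*)\|=o_P(1)$ and $\|\epsilon\|=O_P(1)$. By (13), (14) and the binomial central limit theorem, $\sqrt I(\hat\lambda-\lambda^*)$ is asymptotically centered normal with variance $2\rho_0^*(1-\rho_0^*)/((\rho_1^*)^2v)$.

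From $\rho_0=r_{11}+\lambda u_{11}$ we get $\hat\rho_0-\rho_0^*=O_P(n^{-1}+pI^{-1/2})=o_P(I^{-1/2})$. The delta method applied to $1/\rho_1=1+\lambda/\rho_0$ proves part iii). ∎

### B Proof of Theorem 2

A direct computation gives $f^{(h)}_{q\ell}(1)=f^*_{q\ell}(1)$ and
$$f^{(h)}_{q\ell}(0)-f^*_{q\ell}(0)=-\frac{h\rho_0^*p\eta B_{q\ell}}{1-(1+h)p}.$$
When $Z$ is observed, the likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ is therefore
$$\prod_{i<j}\Big(1+\frac{hp\eta\,S_{ij}}{1-(1+h)p}\Big),\qquad S_{ij}=\rho_0^*B_{z_iz_j}\Big(\frac{M_{ij}}{f^*_{z_iz_j}(\mathtt{NA})}-\frac{W_{ij}}{f^*_{z_iz_j}(0)}\Big).\tag{15}$$
Under $\mathbb P_0$ and given $Z$, the $S_{ij}$ are independent, bounded and centered. Their variances are $B_{z_iz_j}^2\rho_0^*/(1-\rho_0^*)+o(1)$.

i) For $h=t/\sqrt I$ we have $hp\eta=t/n$. The logarithm of (15) is
$$\frac tn\sum_{i<j}S_{ij}-\frac{t^2}{2\sigma^2}+o_P(1),\qquad\text{with}\quad\frac1n\sum_{i<j}S_{ij}\to\mathcal N(0,\sigma^{-2}).$$
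The family is thus locally asymptotically normal with information $\sigma^{-2}$, and $\sqrt I(\rho_1^{(h)}/\rho_1^*-1)\to-t$.

In such a family, the local minimax risk for a symmetric bowl-shaped loss is at least the expected loss of $\mathcal N(0,\sigma^2)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Dividing the error by $\rho_1^{(h)}$ instead of $\rho_1^*$ changes the truncated loss by $o(1)$. This proves i).

ii) For $h=1$, the second moment of (15) under $\mathbb P_0$ is at most $(1+Cp^2\eta^2)^{n^2/2}\le e^{CI}$. A bounded second moment implies contiguity.

iii) We use the second moment method, as in Banks et al. (2016). Let $\bar f$ be the common marginal law of $O_{12}$, and let $\bar{\mathbb P}$ be the law of i.i.d. dyads with distribution $\bar f$.

For $h\in\{0,1\}$, we can write $f^{(h)}_{q\ell}=\bar f+B_{q\ell}\,\phi_h$ with $\sum_x\phi_h(x)=0$ and $\gamma_h:=\sum_x\phi_h(x)^2/\bar f(x)\le Cs/n$. If $z'$ is an independent copy of $z$, then
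$$1+\chi^2(\mathbb P_h\|\bar{\mathbb P})=\mathbb E\prod_{i<j}\big(1+\gamma_hB_{z_iz_j}B_{z_i'z_j'}\big)\le\mathbb E\exp\Big(\gamma_h\sum_{i<j}B_{z_iz_j}B_{z_i'z_j'}\Big).$$
Let $m\in\mathbb R^{Q^2}$ count the values of the pairs $(z_i,z_i')$. The last sum equals $\frac12m^\top(B\otimes B)m+O(n)$. Since $B\alpha^*=0$, we may replace $m$ by $m-\mathbb Em$. The exponent is then at most $Cs(1+\|m-\mathbb Em\|_2^2/n)$.

Hoeffding's inequality gives $\mathbb E\exp(c\|m-\mathbb Em\|_2^2/n)\le C$. By Jensen's inequality, $1+\chi^2\le e^{Cs}$ for small $s$. If $s_0$ is small, both $\mathbb P_0$ and $\mathbb P_1$ lie within total variation distance $1/4$ of $\bar{\mathbb P}$.

Finally, an estimator consistent under both laws would give a test between them with vanishing errors. Each of ii) and iii) excludes this. ∎

### C Proof of Theorem 3

We use the following theorem of Le et al. (2017). Let a graph have independent edges, adjacency matrix $A_0$, and $d=n\max_{ij}\mathbb E(A_0)_{ij}$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d$ nodes leaves a matrix $A_0'$ with
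$$\|A_0'-\mathbb EA_0\|_{\rm op}\le C(\sqrt d+\sqrt{d'}),$$
where $d'$ is the largest remaining degree.

Condition on the labels. The graph of either fold has independent edges with probabilities $\Pi_{ij}=P^*_{z_iz_j}/2$. With its diagonal included, $\Pi$ has rank at most $Q$.

Both $d$ and, w.h.p., $\bar d$ are of order $np\ge s\to\infty$. So Algorithm 1 trims fewer than $10n/d$ nodes. The expected number of nodes of degree above $2d$ is at most $ne^{-d/3}=o(n/d^2)$, so w.h.p. all of them are trimmed. The trimmed matrix is then within $C\sqrt{np}$ of $\Pi$ in operator norm, and so is its approximation $\hat\Pi$ of rank at most $Q$. As $\hat\Pi-\Pi$ has rank at most $2Q$, we get $\|\hat\Pi-\Pi\|_F^2\le Cnp$.

Multiply the weights $K_{ij}$ by $2/(\rho_1^*p\eta)$, which leaves $\check\beta$ unchanged. Centering is a contraction, and the average of $B_{z_iz_j}$ over each fold tends to zero. Therefore
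$$\sum_{i<j}K_{ij}=0,\qquad\sum_{i<j}(K_{ij}-B_{z_iz_j})^2=O_P(n^2/s)+o_P(n^2)=o_P(n^2).\tag{16}$$

Let $U_{ij}=W_{ij}+\beta^*A_{ij}-\rho_0^*$. These variables are independent and bounded. By (1) they are centered, and their variances are $\rho_0^*(1-\rho_0^*)+O(p)$. Since the weights sum to zero,
$$\check\beta-\beta^*=-\frac{\sum K_{ij}U_{ij}}{\sum K_{ij}A_{ij}}.$$
Given the split and the data of one fold, the weights on the other fold are fixed, and the data there keep their law. A conditional variance computation on each fold, together with (16), gives
$$\sum K_{ij}U_{ij}=\sum B_{z_iz_j}U_{ij}+o_P(n),$$
$$\sum K_{ij}A_{ij}=\rho_1^*p\eta\sum K_{ij}B_{z_iz_j}+O_P(n\sqrt p)=(1+o_P(1))\,\rho_1^*p\eta\,n^2v/2.$$
The variable $n^{-1}\sum B_{z_iz_j}U_{ij}$ is asymptotically centered normal with variance $\rho_0^*(1-\rho_0^*)v/2$. Hence $\sqrt I(\check\beta/\beta^*-1)\to\mathcal N(0,\sigma^2)$.

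Next, with $\bar U$ the average of the $U_{ij}$,
$$\check\rho_0-\rho_0^*=\bar U+(\check\beta-\beta^*)\bar A=O_P(n^{-1}+pI^{-1/2})=o_P(I^{-1/2}).$$
The limit law of $\check\rho_1=\check\rho_0/\check\beta$ follows. Since $\bar A/(\rho_1^*p)\to1$ in probability, we also have $\check p/p\to1$. ∎
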